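# Convergence of the Perturbation Series for Markovian LSA: Exact Rate and a Mixing-Time Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many finite-time analyses of Linear Stochastic Approximation (LSA) rely on the first few terms of a perturbation expansion of the error. We ask whether the whole expansion converges at a fixed step size $\alpha$ under Markovian noise. We first bound the $L^p$ norm of the term of order $\ell$ by a multiple of $(Cp\alpha t_{\rm mix})^{(\ell+1)/2}$, for all $\ell$ and without logarithmic or dimensional factors. Under a nondegeneracy condition, we then determine the exact almost sure rate. The series converges geometrically if and only if the algorithm remains stable when its matrix noise is multiplied by any complex number of modulus one. This rate obeys a dichotomy. If the observed matrices are simultaneously triangularizable, it depends on the chain only through its invariant law. For every other model, chains that hold each sample for a geometric time attain the worst possible order $\sqrt{\alpha t_{\rm mix}}$.

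## 1 Introduction

Linear stochastic approximation underlies least-squares SGD and temporal difference learning. It approaches the solution of $\bar A\theta^\star=\bar b$ through the recursion
$$\theta_n=\theta_{n-1}-\alpha\{A(Z_n)\theta_{n-1}-b(Z_n)\},\tag{1}$$
where $\{Z_n\}$ is a Markov chain with invariant law $\pi$, $\pi(A)=\bar A$ and $\pi(b)=\bar b$. Put
$$\tilde A(z)=A(z)-\bar A,\qquad \varepsilon(z)=A(z)\theta^\star-b(z),\qquad B=I-\alpha\bar A .$$
The expansion of Aguech, Moulines and Priouret (2000) is built from the sequences
$$J_n^{(0)}=BJ_{n-1}^{(0)}-\alpha\varepsilon(Z_n),\qquad J_n^{(\ell)}=BJ_{n-1}^{(\ell)}-\alpha\tilde A(Z_n)J_{n-1}^{(\ell-1)},\tag{2}$$
all started from zero. With a remainder $H_n^{(L)}$, it reads
$$\theta_n-\theta^\star=(I-\alpha A(Z_n))\cdots(I-\alpha A(Z_1))(\theta_0-\theta^\star)+\sum_{\ell=0}^LJ_n^{(\ell)}+H_n^{(L)}.$$

Levin, Naumov and Samsonov (2025) use the case $L=2$ to study Richardson–Romberg extrapolation. They construct the stationary laws of the first three terms and propose to expand the bias by treating the later terms in turn. Their stationary terms lead to the following question.

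> At a fixed step size, does the stationary series $\sum_\ell J^{(\ell)}$ converge, and what determines its rate?

Stability of (1) turns out not to be sufficient. Our contributions are these.

- We bound every term of the expansion, with a geometric ratio that is optimal up to an absolute constant (Theorem 1).
- We identify the exact almost sure rate through a Lyapunov exponent with complex noise amplitude. For finite chains and i.i.d. noise we also identify the rate in $L^p$ (Theorem 2).
- We characterize the models whose almost sure rate depends on the mixing time, and find the worst-case order of this dependence for each of them (Theorem 3).

## 2 Related Work

Aguech et al. (2000) consider expansions of fixed order for small steps. For independent data, martingale orthogonality controls all orders. Bach and Moulines (2013) use it to sum the series for least squares, and Butyrin et al. (2026) use it for Gaussian approximation. This orthogonality fails for Markov chains. There, the explicit bounds known to us are those of Durmus et al. (2025) for $\ell\le1$ and of Levin et al. (2025) for $\ell=2$. Huo, Chen and Xie (2023) obtain a convergent power series in $\alpha$ for the stationary mean, which is a different series. We know of no earlier result on the exact pathwise rate of (2).

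Several ideas below come from elsewhere. The decomposition into martingale projections goes back to McLeish (1975). Subharmonicity of Lyapunov exponents was exploited by Herman (1983) and Craig and Simon (1983); see Dujardin and Favre (2018) for holomorphic families of random products. Bougerol and Picard (1992) deduce a negative exponent from the existence of a nondegenerate stationary solution, and our converse in Theorem 2 follows their principle. Marklof, Tourigny and Wolowski (2007) relate Lyapunov exponents to the convergence of random Padé approximants. Triangularizability is a classical sufficient condition for stability under switching between Hurwitz matrices (Liberzon, Hespanha and Morse 1999).

## 3 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $P\succ0$, $\|\cdot\|_P$ denotes the norm $(x^\top Px)^{1/2}$ and its operator norm. We write $\|X\|_{L^p}=\mathbb E^{1/p}\|X\|^p$ and $\operatorname{ad}_GY=GY-YG$.

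The average of a function $v$ over the circle $|\lambda|=R$ is $\langle v\rangle_R$. If $v$ is subharmonic on $\mathbb C$, Poisson's inequality gives
$$\sup_{|\lambda|\le r}v(\lambda)\le\frac{R+r}{R-r}\,\langle v^+\rangle_R,\qquad r<R.\tag{3}$$

## 4 Moments of the Expansion Terms

We work under the assumptions of Levin et al. (2025).

**UGE 1.** The chain takes values in a Polish space $\mathsf Z$. Its kernel $\mathrm Q$ has invariant law $\pi$, and for some integer $t_{\rm mix}\ge1$ and all $k$,
$$\sup_{z,z'}\tfrac12\|\mathrm Q^k(z,\cdot)-\mathrm Q^k(z',\cdot)\|_{\rm TV}\le4^{-\lfloor k/t_{\rm mix}\rfloor}.$$

**A1.** The maps $A:\mathsf Z\to\mathbb R^{d\times d}$ and $b:\mathsf Z\to\mathbb R^d$ are bounded and measurable, and $-\bar A$ is Hurwitz.

Let $C_A=\sup_z\|\tilde A(z)\|$, which we take to be positive. Let $P$ solve $\bar A^\top P+P\bar A=I$, let $\kappa$ be its condition number, and set
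$$a=(2\|P\|)^{-1},\qquad\alpha_\infty=a/\|\bar A\|_P^2 .$$
Throughout, $0<\alpha<\alpha_\infty$. Expanding the square gives $\|B\|_P^2\le1-\alpha a$. Moreover $B$ is invertible, because $\|\bar A\|_P\ge a$ implies $\alpha\|\bar A\|_P<1$.

On the two-sided stationary chain, (2) has a unique solution $\{\mathbf J_n^{(\ell)}\}_{n\in\mathbb Z}$ that is bounded for each $\ell$. By induction on $\ell$, it is the uniform limit of the solutions started from zero in the remote past. We abbreviate $\mathbf J^{(\ell)}=\mathbf J_0^{(\ell)}$.

**Theorem 1.** *Assume UGE 1 and A1. For $p\ge2$ put $\eta_p=C_A\sqrt{\kappa p\alpha t_{\rm mix}/a}$. There is an absolute constant $K$ such that, for every initial law and all $n,\ell\ge0$,*
$$\|J_n^{(\ell)}\|_{L^p}\le\frac{\|\varepsilon\|_\infty}{C_A}(K\eta_p)^{\ell+1}.$$
*The same bound holds for $\mathbf J^{(\ell)}$.*

*Proof sketch.* We split $\tilde A(Z_j)$ into martingale increments over blocks of length $t_{\rm mix}$. This expresses $J^{(\ell)}$ as a martingale driven by $J^{(\ell-1)}$ plus a correction driven by $J^{(\ell-2)}$. The result is a two-term recursion whose constants do not depend on $\ell$. The full proof is in Appendix A. ∎

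Since $J_n^{(\ell)}=0$ for $\ell\ge n$, summing (2) over $\ell$ gives $H_n^{(L)}=\sum_{\ell>L}J_n^{(\ell)}$. No separate stability estimate is therefore needed for the remainder.

**Corollary 1.** *If $K\eta_p\le1/2$, then $\sup_n\|H_n^{(L)}\|_{L^p}\le2\|\varepsilon\|_\infty C_A^{-1}(K\eta_p)^{L+2}$ for all $L\ge0$.*

**Discussion.** For $\alpha a t_{\rm mix}\le1$, and up to model constants, the bounds compare as follows.

| Term | Earlier bound | Theorem 1 |
|---|---|---|
| $J^{(1)}$ | $p^2\alpha t_{\rm mix}\log^{1/2}(1/\alpha a)$ (Durmus et al.) | $p\alpha t_{\rm mix}$ |
| $J^{(2)}$ | $p^{7/2}\alpha^{3/2}t_{\rm mix}^{5/2}\log^{3/2}(1/\alpha a)$ (Levin et al.) | $(p\alpha t_{\rm mix})^{3/2}$ |
| $J^{(3)}$ | order $\alpha^2$ expected (Levin et al., Remark 1) | $(p\alpha t_{\rm mix})^2$ |

## 5 Analysis of the Perturbation Series

From now on the chain is stationary. The almost sure rate and the $L^p$ rates, $p\ge1$, are
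$$\varrho_0=\limsup_{\ell\to\infty}\|\mathbf J^{(\ell)}\|^{1/\ell},\qquad\varrho_p=\limsup_{\ell\to\infty}\|\mathbf J^{(\ell)}\|_{L^p}^{1/\ell}.$$
The Borel–Cantelli lemma and Theorem 1 give
$$\varrho_0\le\varrho_2\le K\eta_2\quad\text{a.s.}\tag{4}$$
Lower bounds require that the noise excite every direction.

**A2.** There is no $u\ne0$ for which $u^\top\mathbf J^{(0)}$ is almost surely a function of $Z_1$.

**Lemma 1.** *Assume UGE 1 and A1.*

*(i) If the long-run covariance of $\{\varepsilon(Z_k)\}$ is positive definite, A2 holds for all small $\alpha$.*

*(ii) If $\operatorname{Cov}_\pi(\varepsilon)\succ0$ and $\mathrm Q(z,\cdot)\ge c\pi$ for some $c>0$ and all $z$, A2 holds for all $\alpha$.*

*(iii) Under A2, $\operatorname{Cov}(\mathbf J^{(0)}\mid Z_1)\succ0$ almost surely.*

**The exact rate.** For $\lambda\in\mathbb C$ define
$$M_\lambda(z)=B-\alpha\lambda\tilde A(z),\qquad\Gamma_{m:n}(\lambda)=M_\lambda(Z_n)\cdots M_\lambda(Z_m),$$
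with empty products equal to $I$. The algorithm (1) corresponds to $\lambda=1$. Set
$$\gamma_0(\lambda)=\lim_n\frac1n\mathbb E\log\|\Gamma_{1:n}(\lambda)\|,\qquad\gamma_p(\lambda)=\limsup_n\frac1n\log\|\Gamma_{1:n}(\lambda)\|_{L^p},$$
and let $r_p=\inf\{|\lambda|:\gamma_p(\lambda)\ge0\}$, with $\inf\emptyset=\infty$.

**Theorem 2.** *Assume UGE 1, A1 and A2. Then*
$$\varrho_0=1/r_0\quad\text{almost surely.}$$
*In particular, $\varrho_0<1$ if and only if $\gamma_0(\lambda)<0$ for all $|\lambda|=1$. In that case $\theta^\star+\sum_\ell\mathbf J_n^{(\ell)}$ is the stationary solution of (1).*

*If $\mathsf Z$ is finite or the $Z_k$ are i.i.d., then also $\varrho_p=1/r_p$ for all $p\ge1$. In both statements, the inequality $\varrho_p\le1/r_p$ holds without A2.*

*Proof sketch.* The $\mathbf J^{(\ell)}$ are the Taylor coefficients in $\lambda$ of the stationary error driven by $M_\lambda$. If this Taylor series converges on a disc, then solutions with different pasts and a common future stay at a tight distance. This forces $\gamma_0\le0$ on the disc, and the maximum principle makes the inequality strict. Appendix B contains the full proof and the proof of Lemma 1. ∎

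**Dependence on the mixing time.** Call the model *triangular* if there is $U\in GL_d(\mathbb C)$ such that $U^{-1}A(z)U$ is upper triangular for $\pi$-almost every $z$. Scalar and commuting models are triangular. For $\tau\ge1$, let
$$\mathrm Q_\tau(z,\cdot)=(1-1/\tau)\delta_z+\pi/\tau .$$
This kernel holds each sample for a geometric time of mean $\tau$. It satisfies UGE 1 with $t_{\rm mix}=\lceil\tau\log4\rceil\le3\tau$.

**Theorem 3.** *Assume A1.*

*(a) Suppose the model is triangular, with diagonal entries $a_j(z)$ and means $\bar a_j$. Then for every kernel satisfying UGE 1,*
$$\gamma_0(\lambda)=\max_j\int\log\big|1-\alpha\bar a_j-\alpha\lambda(a_j(z)-\bar a_j)\big|\,\pi(\mathrm dz).\tag{5}$$
*Hence $r_0$ depends on the chain only through $\pi$, and $\varrho_0\le C_A\sqrt{\alpha/a}$ almost surely.*

*(b) Suppose the model is not triangular. There is $c>0$, depending only on the law of $A$ under $\pi$, such that the kernel $\mathrm Q_\tau$ gives $1/r_0\ge c\sqrt{\alpha\tau}$ whenever $\alpha\tau\le c$. If also $\operatorname{Cov}_\pi(\varepsilon)\succ0$, then in this range*
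$$c\sqrt{\alpha\tau}\le\varrho_0\le KC_A\sqrt{6\kappa/a}\,\sqrt{\alpha\tau}\quad\text{almost surely.}$$

*Proof sketch.* Part (a) reduces to the diagonal entries. For (b), we pass to an irreducible block and set $\lambda=\zeta/\sqrt{\alpha\tau}$. After normalization to determinant one, the products converge to a linear diffusion. Its time-one map is a transcendental entire function of $\zeta$, so its log-norm grows faster than $\log|\zeta|$ on average over circles. An anti-concentration estimate shows that composing such maps loses at most half of this growth plus $O(\log|\zeta|)$. The exponent is therefore positive at some bounded $\zeta$. The full proof is in Appendix C. ∎

In dimension one all rates have explicit asymptotics.

**Proposition 1.** *Assume UGE 1 and A1, with $d=1$ and $\mathsf Z$ finite. Let $v=\operatorname{Var}_\pi(A)>0$, and let $\sigma^2$ be the long-run variance of $\{A(Z_k)\}$. For $p=0$ and for $p\ge1$,*
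$$\lim_{\alpha\to0}\frac1{\alpha r_p^2}=\frac{\max\{v,\;p\sigma^2-v\}}{2\bar A}.$$

*Proof.* For $\lambda=(x+\mathrm iy)/\sqrt\alpha$,
$$f:=\log|M_\lambda|=-\sqrt\alpha\,x\tilde A-\alpha\bar A-\tfrac\alpha2(x^2-y^2)\tilde A^2+O(\alpha^{3/2}).$$
We have $\gamma_0=\pi(f)$. For $p\ge1$, $p\gamma_p$ is the logarithm of the Perron root of $\mathrm Q(z,z')e^{pf(z')}$ on the support of $\pi$. Its standard expansion gives $\gamma_p=\pi(f)+\frac p2\sigma^2(f)+O(\|f\|_\infty^3)$, where $\sigma^2(f)$ is the long-run variance of $f$. Hence, locally uniformly in $(x,y)$,
$$\gamma_p/\alpha\to-\bar A+\tfrac12\{(p\sigma^2-v)x^2+vy^2\}.$$
The claim follows by finding the largest centered disc on which the limit is negative. ∎

**Discussion.** Take $A=\bar A\pm C_A$ with equal probabilities, nonzero $\varepsilon$, and the kernel $\mathrm Q_\tau$. Then $\sigma^2=(2\tau-1)C_A^2$, and $\lim_{\alpha\to0}\varrho_p^2/\eta_p^2\ge1/12$ for all $p\ge2$. So the ratio in Theorem 1 is optimal up to an absolute constant.

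For i.i.d. noise, $\mathbb E[M_\lambda\otimes\overline{M_\lambda}]$ depends only on $|\lambda|$. Thus $\varrho_2<1$ is equivalent to mean-square stability of (1). The examples below show that the phase of $\lambda$ matters in general.

## 6 Examples

**The two-state experiment of Levin et al.** Here $\pi$ is uniform, all transition probabilities are positive, and
$$A(0)=\begin{pmatrix}4&0\\-2&4\end{pmatrix},\qquad A(1)=\begin{pmatrix}-2&0\\2&-2\end{pmatrix},\qquad\varepsilon=\pm\binom42 .$$
By (5), $\gamma_0(\lambda)=\frac12\log|(1-\alpha)^2-9\alpha^2\lambda^2|$. The first coordinate is a scalar LSA with the same exponent, and it satisfies A2. Theorem 2 gives a lower bound from this coordinate and a matching upper bound for the whole vector:
$$\varrho_0=3\sqrt{\alpha/(2-\alpha)}.$$
The series converges almost surely for $\alpha<1/5$ and diverges for $\alpha>1/5$, whatever the holding probability. The algorithm itself has $\gamma_0(1)<0$ for all $\alpha<(\sqrt{17}-1)/8\approx0.39$. The first instability occurs at $\lambda=\pm\mathrm i$.

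**Least squares.** Let $z=(x,y)$, where $x$ is uniform on the unit sphere of $\mathbb R^3$ and $y$ is an independent uniform sign. Take $A(z)=xx^\top$, $b(z)=yx$, $\alpha\le1$ and the kernel $\mathrm Q_\tau$. Lemma 1(ii) gives A2.

For $\tau=1$, $\mathbb E[M_\lambda^*M_\lambda]=\{(1-\alpha/3)^2+2\alpha^2|\lambda|^2/9\}I$. Hence $\varrho_2^2=2\alpha/(6-\alpha)<1$, and the series converges.

For general $\tau$ and real $\lambda$, let $N$ be the product of the $M_\lambda$ over one holding period. Rotation invariance gives $\tau\gamma_0(\lambda)=\mathbb E\log\|Ne_1\|$, as in Cohen and Newman (1984). This is negative at $\lambda=1$, so the algorithm is stable for every $\tau$. At $\lambda=-9/10$, the symmetric matrix $M_\lambda$ has the eigenvector $x$ with eigenvalue $1+4\alpha/15$. Therefore
$$\tau\gamma_0(-9/10)\ge\tau\log(1+4\alpha/15)+\mathbb E\log|x_1|\ge\alpha\tau/5-1.$$
When $\alpha\tau\ge5$, we get $\varrho_0\ge10/9$, and the series diverges almost surely. A restriction $\alpha\lesssim1/t_{\rm mix}$ is thus needed to sum the expansion even in a problem where the algorithm does not need it.

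## 7 Conclusion

The almost sure rate of the perturbation series is the reciprocal of the smallest complex noise amplitude at which the recursion loses stability. Slow mixing affects this rate exactly when the model is not triangular. We have not decided convergence in the boundary case $r_0=1$, and our proof of Theorem 3(b) does not give an explicit value of $c$.

## Appendix A. Proof of Theorem 1

Write $|\cdot|=\|\cdot\|_P$, and let $|\cdot|_p$ be the corresponding $L^p$ norm. Put $m=t_{\rm mix}$, $\eta=\eta_p$, $c_A=\sqrt\kappa\,C_A$, $\tilde A_j=\tilde A(Z_j)$ and $\beta=\sqrt{1-\alpha a}$. Then
$$|\tilde A_j|\le c_A,\qquad|B|\le\beta,\qquad\alpha/(1-\beta)\le2/a.$$
The letter $C$ denotes absolute constants.

Martingale differences $\xi_b$ in a Euclidean space satisfy
$$\Big|\sum_b\xi_b\Big|_p^2\le(p-1)\sum_b|\xi_b|_p^2\tag{6}$$
(see Rio 2009 for the scalar case). Indeed, if $\mathbb E[\xi\mid X]=0$, then $\phi(t)=|X+t\xi|_p^2$ has $\phi'(0)=0$, and Hölder's inequality gives $\phi''\le2(p-1)|\xi|_p^2$.

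Let $D_j^{(0)}=\varepsilon(Z_j)$ and $D_j^{(\ell)}=\tilde A_jJ_{j-1}^{(\ell-1)}$, so that
$$J_n^{(\ell)}=-\alpha\sum_{j=1}^nB^{n-j}D_j^{(\ell)}.\tag{7}$$
Set $u_\ell=\sup_n|J_n^{(\ell)}|_p$, $u_{-1}=\sup|\varepsilon|/c_A$ and $u_{-2}=0$. Then $|D_j^{(\ell)}|_p\le c_Au_{\ell-1}$. We claim that
$$u_\ell\le C\eta\,u_{\ell-1}+C\eta^2u_{\ell-2},\qquad\ell\ge0.\tag{8}$$

If $\alpha am>1$, then (7) gives $u_\ell\le(2c_A/a)u_{\ell-1}\le2\eta u_{\ell-1}$. So assume $\alpha am\le1$.

For $b\ge0$, let $E_b$ be conditional expectation given $Z_0,\dots,Z_{bm}$, and put $\nabla_b=E_{b+1}-E_b$. For bounded $f$ with $\pi(f)=0$, UGE 1 gives
$$|E_bf(Z_j)|+|\nabla_bf(Z_j)|\le C\sup|f|\;4^{-(j-bm)/m}.\tag{9}$$
For $j\le bm$ this is trivial, and $\nabla_bf(Z_j)=0$.

Let $\ell\ge1$. For each $i<j$ we have $\tilde A_j=E_{\lceil i/m\rceil}\tilde A_j+\sum_{b:\,i\le bm<j}\nabla_b\tilde A_j$. Expand $J_{j-1}^{(\ell-1)}$ by (7) and use this identity in the $i$-th summand. This gives
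$$D_j^{(\ell)}=\sum_{b:\,bm<j}(\nabla_b\tilde A_j)B^{j-1-bm}J_{bm}^{(\ell-1)}-\alpha\sum_{i=1}^{j-1}(E_{\lceil i/m\rceil}\tilde A_j)B^{j-1-i}D_i^{(\ell-1)}.$$

By (9), the second term has $L^p$ norm at most $C\alpha mc_A^2u_{\ell-2}$. Its contribution to (7) is therefore at most $C\eta^2u_{\ell-2}$.

The first term contributes $\sum_{b:\,bm<n}\xi_b$, where
$$\xi_b=-\alpha\sum_{j=bm+1}^nB^{n-j}(\nabla_b\tilde A_j)B^{j-1-bm}J_{bm}^{(\ell-1)}.$$
These are martingale differences, and (9) gives $|\xi_b|_p\le C\alpha mc_A\beta^{n-1-bm}u_{\ell-1}$. Moreover,
$$\sum_{b:\,bm<n}\beta^{2(n-1-bm)}\le(1-e^{-\alpha am})^{-1}\le\frac2{\alpha am}.$$
By (6), $|\sum_b\xi_b|_p\le C\eta u_{\ell-1}$. This proves (8) for $\ell\ge1$.

For $\ell=0$, write $\varepsilon(Z_j)=E_0\varepsilon(Z_j)+\sum_{b:\,bm<j}\nabla_b\varepsilon(Z_j)$. The first part contributes at most $C\alpha m\sup|\varepsilon|\le C\eta u_{-1}$. For the second, put $\beta_0=e^{-\alpha a/2}\ge\beta$. Since $\beta_0^{-m}\le e^{1/2}<4$, (9) bounds the $b$-th martingale difference by
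$$C\alpha\sup|\varepsilon|\sum_{j>bm}\beta_0^{n-j}4^{-(j-bm)/m}\le C\alpha m\sup|\varepsilon|\,\beta_0^{n-bm}.$$
Applying (6) as before gives $u_0\le C\eta u_{-1}$.

Induction in (8) yields $u_\ell\le(K\eta)^{\ell+1}u_{-1}$ with $K=C+1$. Returning to the Euclidean norm turns $u_{-1}$ into at most $\|\varepsilon\|_\infty/C_A$. The stationary bound follows by starting the chain from $\pi$ and letting $n\to\infty$. ∎

## Appendix B. The Exact Rate

### B.1 Proof of Lemma 1

Interpolation between $L^1(\pi)$ and $L^\infty(\pi)$ shows that $\mathrm Q^k-\pi$ has norm at most $2\cdot2^{-\lfloor k/t_{\rm mix}\rfloor}$ on $L^2(\pi)$. The same holds for its adjoint.

(i) This bound gives $\|\mathbb E[\mathbf J^{(0)}\mid Z_1]\|_{L^2}=O(\alpha)$. Let $\Sigma$ be the long-run covariance. Summability of the autocovariances gives
$$\alpha^{-1}\operatorname{Cov}(\mathbf J^{(0)})\to\int_0^\infty e^{-t\bar A}\Sigma e^{-t\bar A^\top}\mathrm dt\succ0 .$$
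Hence $\mathbb E\operatorname{Cov}(\mathbf J^{(0)}\mid Z_1)\succ0$ for small $\alpha$, and this is equivalent to A2.

(ii) The law of $((Z_k)_{k<0},Z_0,Z_1)$ dominates $c^2$ times the product of its three marginals. An identity $u^\top B\mathbf J_{-1}^{(0)}-\alpha u^\top\varepsilon(Z_0)=f(Z_1)$ would thus also hold with three independent terms. Then $u^\top\varepsilon$ is $\pi$-a.s. constant, so $u=0$.

(iii) Let $V_n=\operatorname{Cov}(\mathbf J_n^{(0)}\mid Z_{n+1})$. Conditioning further on $Z_1,\dots,Z_n$ and using the Markov property gives
$$V_n\succeq B^n\,\mathbb E[V_0\mid Z_{n+1}]\,(B^n)^\top .$$
The middle factor converges in $L^2$ to $\mathbb EV_0\succ0$, and $B$ is invertible. Thus $\mathbb P(V_n\succ0)\to1$. By stationarity this probability does not depend on $n$. ∎

### B.2 Proof of Theorem 2

The functions $n^{-1}\mathbb E\log\|\Gamma_{1:n}(\lambda)\|$ are subharmonic, and they decrease to $\gamma_0$ along powers of two. So $\gamma_0$ is subharmonic, and in particular upper semicontinuous. Its value at zero is the logarithm of the spectral radius of $B$, which is finite and negative. Hence $r_0>0$. By the maximum principle, $r_0>1$ if and only if $\gamma_0<0$ on the unit circle.

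**Upper bound.** Fix $r<r'<r_0$, and choose $\delta>0$ with $\gamma_0\le-\delta$ on $|\lambda|=r'$. The functions $v_n(\lambda)=n^{-1}\log\|\Gamma_{1-n:0}(\lambda)\|$ are subharmonic and uniformly bounded above on this circle. By the theorems of Kingman and Fubini, almost surely $v_n\to\gamma_0$ at almost every point of the circle. Applying (3) to $v_n+\delta$ and using dominated convergence, we get
$$\limsup_n\sup_{|\lambda|\le r}v_n(\lambda)\le-\delta .$$
Consequently, the series
$$F(\lambda)=-\alpha\sum_{k\ge0}\Gamma_{1-k:0}(\lambda)\,\varepsilon(Z_{-k})$$
almost surely converges uniformly on $|\lambda|\le r$. In the sum of its first $m$ terms, the coefficient of $\lambda^\ell$ is the order-$\ell$ solution of (2) started at time $-m$. So the Taylor coefficients of $F$ are the $\mathbf J^{(\ell)}$, and $\varrho_0\le1/r$.

**Lower bound.** The power series $F_n(\lambda)=\sum_\ell\lambda^\ell\mathbf J_n^{(\ell)}$ satisfy
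$$F_n=M_\lambda(Z_n)F_{n-1}-\alpha\varepsilon(Z_n).\tag{10}$$
Their radii of convergence form a nondecreasing stationary sequence. By ergodicity, they are almost surely equal to a constant $R=1/\varrho_0$.

Given $Z_1$, draw $d+1$ conditionally independent copies of the past $(Z_k)_{k\le0}$. Attach each to the same future $(Z_k)_{k\ge1}$, which is conditionally independent of them. Each resulting sequence has the law of the stationary chain. Let $F_n^0,\dots,F_n^d$ be the corresponding series, and let $\mathcal D_n(\lambda)$ be the matrix with columns $F_n^i-F_n^0$. By (10),
$$\mathcal D_n(\lambda)=\Gamma_{1:n}(\lambda)\,\mathcal D_0(\lambda).\tag{11}$$
For each $|\lambda|<R$ the sequence $\mathcal D_n(\lambda)$ is tight, since all the $F_n^i(\lambda)$ have the same law.

By Lemma 1(iii), the conditional law of $\mathbf J^{(0)}$ given $Z_1$ lies in no affine hyperplane. Hence $\mathbb P(\det\mathcal D_0(0)\ne0\mid Z_1)>0$ almost surely. A nonzero holomorphic function has only countably many zeros. By Fubini's theorem, for Lebesgue-almost every $|\lambda|<R$, the matrix $\mathcal D_0(\lambda)$ is invertible with positive probability.

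For such $\lambda$, tightness and (11) rule out $\|\Gamma_{1:n}(\lambda)\|\to\infty$ almost surely. Thus $\gamma_0(\lambda)\le0$. The sub-mean inequality on small discs extends this to every $|\lambda|<R$. Since $\gamma_0(0)<0$, the maximum principle gives $\gamma_0<0$ throughout this disc. Therefore $R\le r_0$.

If $r_0>1$, then (10) shows that $\theta^\star+F_n(1)$ is a stationary solution of (1). It is unique because $\gamma_0(1)<0$.

**The $L^p$ rate.** In the finite case, restrict $\mathsf Z$ to the support of $\pi$. In both cases put
$$N_n(\lambda)=\max_z\mathbb E\big[\|\Gamma_{1:n}(\lambda)\|^p\mid Z_0=z\big].$$
This sequence is submultiplicative and within a constant factor of $\mathbb E\|\Gamma_{1:n}(\lambda)\|^p$. Integrals and finite maxima preserve log-subharmonicity. So $(np)^{-1}\log N_n$ is subharmonic, and so is its limit $\gamma_p$.

The upper-bound argument, applied to these functions, gives $\sup_{|\lambda|\le r}\|F(\lambda)\|_{L^p}<\infty$ for $r<r_p\le r_0$. Cauchy's formula then yields $\varrho_p\le1/r_p$.

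Conversely, $\mathcal D_n(\lambda)$ is bounded in $L^p$ when $|\lambda|<1/\varrho_p$. The conditional law of the past given $Z_1$ takes only finitely many values. So for almost every such $\lambda$ there is $H<\infty$ with $\mathbb P(\|\mathcal D_0(\lambda)^{-1}\|\le H\mid Z_1)\ge1/H$ almost surely. Conditional independence in (11) gives
$$\mathbb E\|\Gamma_{1:n}(\lambda)\|^p\le H^{p+1}\,\mathbb E\|\mathcal D_n(\lambda)\|^p .$$
Thus $\gamma_p\le0$ almost everywhere on the disc, and we conclude as before. ∎

## Appendix C. Proof of Theorem 3

### C.1 Triangular models

Work in the triangularizing basis, and let $m_j(z)$ be the diagonal entries of $M_\lambda(z)$. The diagonal entries of $\Gamma_{1:n}$ give the inequality "$\ge$" in (5).

For the converse, let $S_\delta=\operatorname{diag}(\delta,\dots,\delta^d)$. Subadditivity gives $\gamma_0\le n^{-1}\mathbb E\log\|S_\delta^{-1}\Gamma_{1:n}S_\delta\|$. As $\delta\downarrow0$, the off-diagonal entries vanish, and the reverse Fatou lemma gives
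$$\gamma_0\le\mathbb E\max_j\frac1n\sum_{k=1}^n\log|m_j(Z_k)|.$$
Let $n\to\infty$. The ergodic theorem and the reverse Fatou lemma prove (5).

By Jensen's inequality, each integral in (5) is at most $\frac12\log(1-\alpha a+\alpha^2|\lambda|^2C_A^2)$. Hence $1/r_0\le C_A\sqrt{\alpha/a}$, and Theorem 2 completes part (a). ∎

### C.2 Linear diffusions with complex noise amplitude

Let $d\ge2$. Suppose that $G_0,Y_1,\dots,Y_m\in\mathbb C^{d\times d}$ have no common invariant subspace other than $0$ and $\mathbb C^d$. Let $G_\zeta=G_0+\zeta^2S$ for some matrix $S$. Consider the Itô equation
$$\mathrm d\Phi_t=G_\zeta\Phi_t\,\mathrm dt+\zeta\sum_jY_j\Phi_t\,\mathrm dW_t^j,\qquad\Phi_0=I,\tag{12}$$
driven by independent real Brownian motions. With $Y_j(s)=e^{-sG_\zeta}Y_je^{sG_\zeta}$, its Wiener chaos expansion is
$$e^{-tG_\zeta}\Phi_t=\sum_{\ell\ge0}\zeta^\ell\sum_{j_1,\dots,j_\ell}\int_{0<t_1<\dots<t_\ell<t}Y_{j_\ell}(t_\ell)\cdots Y_{j_1}(t_1)\,\mathrm dW_{t_1}^{j_1}\cdots\mathrm dW_{t_\ell}^{j_\ell}.\tag{13}$$
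Distinct summands are orthogonal. Up to signs and factorials, the Taylor coefficients of the integrands are the words in the matrices $\operatorname{ad}_{G_\zeta}^kY_j$.

We use the inequality of Carbery and Wright (2001, Theorem 8). A nonzero real polynomial $f$ of degree at most $N$ in a Gaussian vector satisfies
$$\mathbb P(|f|\le\delta\|f\|_{L^2})\le CN\delta^{1/N},\tag{14}$$
with $C$ absolute. By $L^2$ approximation, (14) extends to sums of Wiener chaoses of order at most $N$. It extends to complex $f$ by taking the real or imaginary part.

**Lemma 2.** *The nonempty words in the matrices $\operatorname{ad}_{G_0}^kY_j$, $k\ge0$, span $\mathbb C^{d\times d}$.*

*Proof.* Let $\mathcal B$ be their span and $\mathcal B_1=\mathcal B+\mathbb CI$. The algebra $\mathcal B_1$ is stable under $\operatorname{ad}_{G_0}$, hence under conjugation by $e^{tG_0}$. Its radical $\mathcal N$ is then also stable under these conjugations. The subspace $\mathcal N\mathbb C^d$ is invariant under $G_0$ and the $Y_j$, and it is proper because $\mathcal N$ is nilpotent. So $\mathcal N=0$ and $\mathcal B_1$ is semisimple.

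Derivations of a semisimple complex algebra are inner. Thus $G_0=g+g'$, where $g\in\mathcal B_1$ and $g'$ commutes with $\mathcal B_1$. Then $g'$ commutes with $G_0$ and the $Y_j$, so it is scalar by Schur's lemma. Hence $G_0\in\mathcal B_1$, and Burnside's theorem gives $\mathcal B_1=\mathbb C^{d\times d}$. Since $d\ge2$, $\mathcal B$ is a nonzero ideal of this simple algebra, and so equals it. ∎

**Lemma 3.** *Suppose $\det\Phi_1(\zeta)=1$ almost surely for each $\zeta$. Then $\langle\mathbb E\log\|\Phi_1\|\rangle_R/\log R\to\infty$ as $R\to\infty$.*

*Proof.* The series (13) converges in $L^2$, locally uniformly in $\zeta$. Thus $\Phi_1(\zeta)=\sum_\ell\zeta^\ell C_\ell$ with $\|C_\ell\|_{L^2}^{1/\ell}\to0$. This power series is an almost surely entire version of $\Phi_1$, and its determinant is identically one.

The coefficient $C_\ell$ is a sum of chaoses of order at most $\ell$. Its component of order $\ell$ has the integrands $e^{G_0}Y_{j_\ell}(t_\ell)\cdots Y_{j_1}(t_1)$, evaluated at $\zeta=0$. If they all vanished, every word of length $\ell$ would vanish. The algebra $\mathcal B$ would then be nilpotent, contrary to Lemma 2. By (14), $C_\ell\ne0$ almost surely for every $\ell$.

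Since $\log\|\Phi_1\|\ge0$, Cauchy's estimate and (3) give
$$\log\|C_\ell\|+\ell\log(R/2)\le3\,\langle\log\|\Phi_1\|\rangle_R .$$
As $\ell$ is arbitrary, $\langle\log\|\Phi_1\|\rangle_R/\log R\to\infty$ almost surely. Fatou's lemma finishes the proof. ∎

**Lemma 4.** *There is $k_0<\infty$ such that, as $|\zeta|\to\infty$,*
$$\sup_{\|u\|=\|x\|=1}\mathbb P\big(|u^*\Phi_1x|\le|\zeta|^{-k_0}\|\Phi_1x\|\big)\to0 .$$

*Proof.* For $t\le1$, $\Phi_1$ has the law of $\Phi_t'\Phi_{1-t}$, where $\Phi'$ is an independent copy. After conditioning on $\Phi_{1-t}x$, it suffices to prove the claim for $\Phi_t$ at some time $t=t(\zeta)\le1$. Let $R=|\zeta|$ be large. All constants below are independent of $\zeta,u,x$.

By Lemma 2, choose $d^2$ words $w_i(\zeta)$ in the $\operatorname{ad}_{G_\zeta}^kY_j$ that form a basis at $\zeta=0$. Let $n_0$ bound their lengths and their total numbers of commutators. Their entries are polynomials in $\zeta$, and the determinant of the family is a nonzero polynomial. By Cramer's rule, $ux^*$ is a combination of the $w_i(\zeta)$ with coefficients polynomially bounded in $R$. Since $u^*(ux^*)x=1$, there is $k_1\ge0$ with
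$$\max_i|u^*w_i(\zeta)x|\ge R^{-k_1}.$$

So one of the functions $\varphi=u^*Y_{j_\ell}(t_\ell)\cdots Y_{j_1}(t_1)x$, with $\ell\le n_0$, has a Taylor coefficient of order at most $n_0$ and modulus at least $cR^{-k_1}$. We have $\|G_\zeta\|\le CR^2$. For $t\le R^{-2}$, the Taylor remainder beyond order $n_0$ is therefore at most $C(R^2t)^{n_0+1}$ on $[0,t]^\ell$. Rescaling and equivalence of norms on polynomials of bounded degree give
$$\|\varphi\|_{L^2(0<t_1<\dots<t_\ell<t)}\ge t^{\ell/2}\big\{c'R^{-k_1}t^{n_0}-C(R^2t)^{n_0+1}\big\}.$$
Take $t=R^{-(k_1+2n_0+3)}$. Then $R^2t\le1/R$, and the right-hand side is at least $R^{-k_2}$ for some $k_2$.

Fix an integer $N\ge\max\{n_0,2k_2+3\}$. Let $f=u^*e^{-tG_\zeta}\Phi_tx$, and let $f_N$ be its projection on the chaoses of order at most $N$. By (13),
$$\|f_N\|_{L^2}\ge R^{-k_2},\qquad\|f-f_N\|_{L^2}\le C(R^2t)^{(N+1)/2}\le CR^{-k_2-2}.$$
Inequality (14) and Chebyshev's inequality show that $\mathbb P(|f|\le R^{-k_2-1})\to0$, uniformly in $u$ and $x$.

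Apply this with $u$ replaced by the normalization of $e^{tG_\zeta^*}u$, a vector whose norm tends to one. Finally, $\mathbb P(\|\Phi_t\|>R)\to0$, because (13) gives $\mathbb E\|\Phi_t\|^2\le C$. The lemma follows with $k_0=k_2+3$. ∎

### C.3 Nontriangular models

**Reduction.** Choose a basis of $\mathbb C^d$ in which $A(z)$ is $\pi$-a.s. block upper triangular with irreducible diagonal blocks. Some block has size at least two, and $\gamma_0$ is at least the exponent of that block. We may therefore assume that $A$ is complex and irreducible, with $d\ge2$.

Write $\tilde A(z)=\sum_{j=1}^mf_j(z)X_j$, where the $f_j$ are real, bounded, centered and orthonormal in $L^2(\pi)$. Then $\bar A,X_1,\dots,X_m$ have no nontrivial common invariant subspace.

Suppose that no constant $c$ works. Then there is a sequence of pairs $(\alpha,\tau)$ along which
$$h:=\alpha\tau\to0,\qquad\sqrt h\,r_0\to\infty,\qquad1/\tau\to s\in[0,1].\tag{15}$$
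Limits below are taken along this sequence.

**Diffusion limit.** Fix $\zeta\in\mathbb C$, and put $\lambda=\zeta/\sqrt h$ and $\Lambda(z)=\log M_\lambda(z)$. Uniformly in $\tau\ge1$,
$$\tau\Lambda=-\sqrt h\,\zeta\tilde A-h\bar A-\frac{h\zeta^2}{2\tau}\tilde A^2+O(h^{3/2}).$$
Write $X^\circ=X-(\operatorname{tr}X/d)I$. Up to a scalar factor, the product over one holding period is $N=\exp(\nu\Lambda(Z)^\circ)$, which has determinant one. Here $Z\sim\pi$, and $\nu$ is an independent geometric variable of mean $\tau$.

Successive periods give i.i.d. copies of $N$. Let $\hat\gamma(\zeta)\ge0$ be their top Lyapunov exponent. The law of large numbers gives
$$\tau\gamma_0(\zeta/\sqrt h)=\hat\gamma(\zeta)+\frac\tau d\int\log|\det M_{\zeta/\sqrt h}|\,\mathrm d\pi .\tag{16}$$

The variable $\nu/\tau$ has mean one, second moment $2-1/\tau$, and uniformly exponential tails. Expanding the exponential, we obtain
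$$N-I=-\sqrt h\,\zeta\,\frac\nu\tau\sum_jf_j(Z)X_j^\circ+O_{L^3}(h),\qquad\mathbb E[N-I]=hG_\zeta+o(h),$$
where
$$G_\zeta=-\bar A^\circ+\frac{\zeta^2}2\sum_j\big\{(2-s)(X_j^\circ)^2-s(X_j^2)^\circ\big\}.$$
Set $Y_j=-\sqrt{2-s}\,X_j^\circ$. For the chain $\Phi\mapsto N\Phi$, the one-step mean and covariance of the increment, divided by $h$, converge locally uniformly to the coefficients of (12). Its third moments are locally $O(h^{3/2})$, and (12) is well posed. These are the hypotheses of the diffusion approximation theorem (Stroock and Varadhan 1979, Theorem 11.2.3).

Hence the product $g$ of $\lfloor1/h\rfloor$ independent copies of $N$ converges in law to $\Phi_1(\zeta)$. In particular $\det\Phi_1(\zeta)=1$. Removing scalar parts does not change invariant subspaces, so Lemmas 3 and 4 apply.

**Lower bound on the exponent.** By these lemmas, we can fix $R>1$ such that the supremum in Lemma 4 is less than $1/(2d)$ on $|\zeta|=R$, and
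$$\tfrac12\langle\mathbb E\log\|\Phi_1\|\rangle_R-k_0\log R-\operatorname{Re}\operatorname{tr}\bar A/d>0.\tag{17}$$
Let $|\zeta|=R$ and $\delta=R^{-k_0}$. The condition $|u^*gx|\le\delta\|gx\|$ is closed in $(g,u,x)$, and the unit sphere is compact. By the portmanteau theorem, eventually
$$\sup_{\|u\|=\|x\|=1}\mathbb P(|u^*gx|\le\delta\|gx\|)\le\frac1{2d}.\tag{18}$$

Let $g_1,g_2,\dots$ be independent copies of $g$. Fix a unit vector $x_0$ and set $x_i=g_ix_{i-1}/\|g_ix_{i-1}\|$. Let $u_i$ be a top right singular vector of $g_i$, chosen measurably. For $i\ge1$, conditioning on $(x_{i-1},g_{i+1})$ and applying (18) to $g_i$ gives
$$\mathbb P\big(|u_{i+1}^*x_i|\le\delta\mid g_{i+1}\big)\le\frac1{2d}.$$
Outside this event, $\|g_{i+1}x_i\|\ge\delta\|g_{i+1}\|$. On it, $\|g_{i+1}x_i\|\ge\|g_{i+1}\|^{1-d}$, because the determinant is one. Since $\log\|g\|\ge0$, it follows that
$$\mathbb E\log\|g_{i+1}x_i\|\ge\tfrac12\mathbb E\log\|g\|-k_0\log R .$$
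Summing over $i$ shows that $\lfloor1/h\rfloor\hat\gamma(\zeta)$ is at least the right-hand side. Weak convergence and Fatou's lemma now give
$$\liminf\hat\gamma(\zeta)/h\ge\tfrac12\mathbb E\log\|\Phi_1(\zeta)\|-k_0\log R.\tag{19}$$

For small $h$, the last term of (16) is harmonic in $\zeta$ on a neighborhood of $|\zeta|\le R$. Its average over the circle is therefore its value at zero, namely $-h\operatorname{Re}\operatorname{tr}\bar A/d+O(h^2)$.

Divide (16) by $h$ and average over $|\zeta|=R$. Fatou's lemma applies because $\hat\gamma\ge0$. By (19) and (17), the average is eventually positive. So $\gamma_0(\lambda)>0$ at some point with $|\lambda|=R/\sqrt h$, and $\sqrt h\,r_0\le R$. This contradicts (15) and proves the bound on $r_0$.

The two-sided bound on $\varrho_0$ follows from Lemma 1(ii), Theorem 2 and (4). ∎
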